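\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Optimal tests and sharp $L_2$-norm posterior contraction\\ in Gaussian models with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian models with unknown variance, the $L_2$-test of Jeong (2025) requires a separation smaller than the noise level, and the resulting contraction theorem has unspecified constants. We remove both limitations. We prove that mixing over a closed set of alternatives brings it no closer to any null, in R\'enyi divergence, if and only if the set is convex in the first two moments. Every $L_2$-ball in the mean and standard deviation has this property. A single likelihood ratio test therefore attains the minimax error exponent at every separation and for every radius. This yields a nonasymptotic contraction theorem under local entropy and prior mass ratios, which allows improper priors. Under the usual global conditions, we determine the exact contraction radius and the exact threshold for the prior mass outside the sieve, with counterexamples below both. Applications to high-dimensional and nonparametric regression give bounds that are uniform in the noise level.
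\end{abstract}

\section{Introduction}

Let the data $y\in\R^n$ be generated as
\begin{align}
y\sim \mathrm N_n(\mu_0,\sigma_0^2I_n),
\label{eq:model}
\end{align}
where both components of $\theta_0=(\mu_0,\sigma_0)$ are unknown and may depend on $n$. Sparse linear regression and fixed-design nonparametric regression are the standard examples. We write $\|x\|_n=n^{-1/2}\|x\|_2$ and equip $\Theta=\R^n\times(0,\infty)$ with the metric
\[
d^2((\mu,\sigma),(\mu',\sigma'))=\|\mu-\mu'\|_n^2+(\sigma-\sigma')^2 .
\]

The theory of \citet{ggv} and \citet{gv07} derives posterior contraction from tests of $\theta_0$ against balls. Its basic form uses global entropy and a lower bound on the prior mass near $\theta_0$. Its refined form, the shell approach, uses local entropy and prior mass ratios, and needs tests at all separations. For known $\sigma_0$, likelihood ratio tests serve this purpose \citep{birge06}. For unknown $\sigma_0$, tests were given in Lemma~8.27 of \citet{gv17}, with errors that depend on the alternative variance, and by \citet{naulet}, for a metric that is logarithmic in $\sigma$. The closest work is \citet{jeong}. His Theorem~1 tests $\theta_0$ against a $d$-ball of radius $\epsilon/6$ whose center is at distance at least $\epsilon$. The errors are at most $e^{-Kn\epsilon^2/\sigma_0^2}$ for some universal $K>0$, provided that $\epsilon<\sigma_0$. His Theorem~3 deduces the basic form of the contraction theorem, and he notes that the restriction on $\epsilon$ prevents the use of the shell approach.

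A separate literature asks when a composite hypothesis can be replaced by its hardest member. This is classical for convex sets of distributions \citep{lecam,birge83}. \citet{gjn} establish it for convex parameter sets in several families, including Gaussian laws with known covariance. Their argument rests on the concavity of a log moment generating function in the parameter, which fails in \eqref{eq:model}. \citet{jn} construct quadratic tests for uncertain covariances, without a general optimality guarantee. \citet{burnashev} studies the sets of means and covariances that can be replaced by one element, asymptotically and at a fixed type-I error.

We characterize the sets for which such a reduction holds exactly in \eqref{eq:model}, for each $n$ (Theorem~\ref{thm:reduction}). They include all $d$-balls, which gives local tests with the optimal exponent (Theorem~\ref{thm:local}). A global test and a shell version of the contraction theorem follow (Theorems~\ref{thm:global} and~\ref{thm:shell}). We then weaken the conditions in Theorem~3 of \citet{jeong} and find the best possible values of its two unspecified constants (Theorem~\ref{thm:sharp}). These results are proved in Section~\ref{sec:main}. Section~\ref{sec:app} treats two regression problems, and Section~\ref{sec:disc} describes the limits of the method.

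\section{Main results}
\label{sec:main}

Let $p_\theta$ and $\E_\theta$ be the density and expectation under $\mathrm N_n(\mu,\sigma^2I_n)$. Put $\E_0=\E_{\theta_0}$, $L_\theta=p_\theta/p_{\theta_0}$ and $d_0(\theta)=d(\theta,\theta_0)$. Balls are closed, closedness is relative to $\Theta$, and sieves are Borel sets. With $t=\|\mu-\mu_0\|_n/\sigma_0$ and $s=\sigma/\sigma_0$, a Gaussian integral gives $\E_0L_\theta^\alpha=e^{-nh_\alpha(\theta)}$, where
\begin{align}
h_\alpha(\theta)=\frac{\alpha(1-\alpha)t^2}{2\{\alpha+(1-\alpha)s^2\}}+\frac12\log\frac{\alpha+(1-\alpha)s^2}{s^{2(1-\alpha)}},
\label{eq:h}
\end{align}
for every real $\alpha$ with $\alpha+(1-\alpha)s^2>0$. For $\alpha\in(0,1)$, the function $h_\alpha$ has compact sublevel sets, so it attains its minimum on every nonempty closed set. Differentiating first in $\mu$ and then in $\sigma$ shows that its only critical point is $\theta_0$.

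We use the moment coordinates
\[
m(\theta)=\E_\theta(y,\|y\|_n^2)=(\mu,q),\qquad q=\|\mu\|_n^2+\sigma^2 .
\]
The map $m$ is a diffeomorphism from $\Theta$ onto the open convex set $\{q>\|\mu\|_n^2\}$. We call $B\subset\Theta$ \emph{moment-convex} if $m(B)$ is convex. Both $\sigma^2=q-\|\mu\|_n^2$ and $\sigma$ are concave in $(\mu,q)$. Hence
\[
d^2(\theta,\theta_1)=q-2n^{-1}\mu_1^\top\mu+\|\mu_1\|_n^2+\sigma_1^2-2\sigma_1\sigma
\]
is convex in $(\mu,q)$, and \emph{every $d$-ball is moment-convex}. So is every set $\{\|\mu-\mu_1\|_n^2+\sigma^2\ge a\}$, because its defining inequality is linear in $(\mu,q)$. The following lemma replaces the concavity that is available for known variance.

\begin{lemma}
\label{lem:qc}
Let $f(y)=\exp(a+b^\top y-\lambda\|y\|_2^2/2)$ with $a,\lambda\in\R$ and $b\in\R^n$. For every $g\in\R$, the set $\{\theta:\E_\theta f\ge e^{-ng/2}\}$ is moment-convex, where $\E_\theta f=\infty$ is allowed.
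\end{lemma}

\begin{proof}
If $\lambda=0$, then $\log\E_\theta f=a+b^\top\mu+\sigma^2\|b\|_2^2/2$ is concave in $(\mu,q)$. Let $\lambda\ne0$. A translation of $\mu$ acts affinely on $(\mu,q)$, so after completing the square and changing $g$ we may take $a=0$ and $b=0$. Put
\[
v=1+\lambda\sigma^2,\qquad u=1+\lambda q=v+\lambda\|\mu\|_n^2 .
\]
Then $\E_\theta f=\infty$ if $v\le0$, and $-(2/n)\log\E_\theta f=\log v+u/v-1$ otherwise. The set in question is therefore
\[
\{v\le0\}\cup\{v>0,\ u\le\psi(v)\},\qquad \psi(v)=v(1+g-\log v).
\]
The function $\psi$ is concave, with maximum $\psi(e^g)=e^g$, and $u$ is affine in $(\mu,q)$.

{\it Case 1: $\lambda>0$.} Here $u\ge v>0$, so no point with $v>e^g$ satisfies $u\le e^g$. The set thus equals $\{u\le\psi(\min\{v,e^g\})\}$. The right side is a nondecreasing concave function of the concave function $v$, and is concave in $(\mu,q)$.

{\it Case 2: $\lambda<0$.} Here $u\le v$, and $v\le\psi(v)$ on $(0,e^g]$, so every point with $v\le e^g$ belongs to the set. The set thus equals $\{u\le\psi(\max\{v,e^g\})\}$. The right side is a nonincreasing concave function of the convex function $v$, and is again concave.
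\end{proof}

\begin{theorem}[Reduction to a single alternative]
\label{thm:reduction}
Let $\alpha\in(0,1)$, and let $B\subset\Theta$ be nonempty and closed. Then $B$ is moment-convex if and only if, for every $\theta_0\notin B$,
\begin{align}
\sup_G\,\E_0\Big(\int L_\theta\,dG(\theta)\Big)^\alpha=\max_{\theta\in B}e^{-nh_\alpha(\theta)},
\label{eq:mix}
\end{align}
where $G$ ranges over all probability measures on $B$. In this case, a minimizer $\theta_*$ of $h_\alpha$ over $B$ satisfies
\begin{align}
\E_\theta L_{\theta_*}^{\alpha-1}\le e^{-nh_\alpha(\theta_*)}\quad\text{for all }\theta\in B.
\label{eq:detector}
\end{align}
\end{theorem}

\begin{proof}
Suppose that $B$ is moment-convex. We follow the usual first-order argument for a least favorable pair, as in \citet{gjn}, with Lemma~\ref{lem:qc} in place of concavity. Regard all functions as functions of $x=m(\theta)$, and put $x_*=m(\theta_*)$. The only property of $\theta_*\in B$ that we use for \eqref{eq:detector} is
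\begin{align}
\nabla h_\alpha(x_*)^\top(x-x_*)\ge0\quad\text{for all }x\in m(B).
\label{eq:foc}
\end{align}
Let $F(x)=\E_\theta L_{\theta_*}^{\alpha-1}$. Then $F(x_*)=e^{-nh_\alpha(x_*)}$. This Gaussian integral is finite and smooth near $x_*$, and it is lower semicontinuous everywhere by Fatou's lemma. Differentiating $e^{-nh_\alpha}=\int p_\theta^\alpha p_{\theta_0}^{1-\alpha}$ under the integral gives $\nabla e^{-nh_\alpha}(x_*)=\alpha\nabla F(x_*)$. Hence $w=\nabla F(x_*)$ is nonzero, and $w^\top(x-x_*)\le0$ on $m(B)$.

Assume that $F(x)>F(x_*)$ for some $x\in m(B)$. Then $F(x-\tau w)>F(x_*)$ for some small $\tau>0$. By Lemma~\ref{lem:qc}, $F\ge F(x_*)$ on the segment from $x_*$ to $x-\tau w$. It follows that $w^\top(x-x_*)\ge\tau\|w\|_2^2>0$, a contradiction. This proves \eqref{eq:detector}. With $L_G=\int L_\theta\,dG$, H\"older's inequality now gives
\[
\E_0L_G^\alpha\le\big(\E_0L_GL_{\theta_*}^{\alpha-1}\big)^\alpha\big(\E_0L_{\theta_*}^\alpha\big)^{1-\alpha}\le e^{-nh_\alpha(\theta_*)} .
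\]
Equality holds for $G=\delta_{\theta_*}$, which proves \eqref{eq:mix}.

Conversely, assume \eqref{eq:mix}, and fix $\theta_0\notin B$ and $\theta\in B$. The function $\tau\mapsto\E_0\{(1-\tau)L_{\theta_*}+\tau L_\theta\}^\alpha$ on $[0,1]$ is maximal at zero. Its integrand is concave in $\tau$, so the right derivative at zero can be computed by monotone convergence. This gives $\E_\theta L_{\theta_*}^{\alpha-1}\le\E_0L_{\theta_*}^\alpha<1$, and then $\E_\theta\log L_{\theta_*}>0$ by Jensen's inequality. On the other hand, $\E_0\log L_{\theta_*}<0$. Since $\E_\theta\log L_{\theta_*}$ is affine in $m(\theta)$, we have found a moment-convex set that contains $B$ and excludes $\theta_0$. The set $B$ is the intersection of these sets over $\theta_0\notin B$.
\end{proof}

Let $c(\theta)=\max_{0\le\alpha\le1}h_\alpha(\theta)$ be the Chernoff information per coordinate, and define
\[
\kappa(\delta)=\frac14\log\Big\{1+\frac{\delta^2}4\Big(1+\frac1{(1+\delta)^2}\Big)\Big\},\qquad\delta\ge0 .
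\]
The function $\kappa$ is increasing. Since $x^{-1}\log(1+x)$ is decreasing, $\kappa(\delta)/\delta^2$ decreases from $1/8$. As $\kappa(1)>1/16$, we have $\delta^2/16\le\kappa(\delta)\le\delta^2/8$ for $\delta\le1$.

\begin{theorem}[Local test]
\label{thm:local}
{\rm(i)} Let $B$ be nonempty, closed and moment-convex, with $\theta_0\notin B$. Let $\theta_*$ minimize $c$ over $B$, and put $c_B=c(\theta_*)$. The test $\varphi=\mathbf 1\{L_{\theta_*}>1\}$ satisfies
\[
\E_0\varphi\le e^{-nc_B},\qquad\sup_{\theta\in B}\E_\theta(1-\varphi)\le e^{-nc_B},
\]
whereas every test $\varphi'$ satisfies
\[
\E_0\varphi'+\sup_{\theta\in B}\E_\theta(1-\varphi')\ge\exp\big\{-nc_B-\sqrt{8nc_B(1+c_B)}\big\}.
\]
{\rm(ii)} For all $\theta$, we have $c(\theta)\ge h_{1/2}(\theta)\ge\kappa(d_0(\theta)/\sigma_0)$. In particular, for any $\epsilon>0$, $\xi\in[0,1)$ and $\theta_1$ with $d_0(\theta_1)\ge\epsilon$, both errors of $\varphi$ for the ball $B=\{d(\theta,\theta_1)\le\xi\epsilon\}$ are at most
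\begin{align}
e^{-n\kappa((1-\xi)\epsilon/\sigma_0)}\le\Big\{1+\frac{(1-\xi)^2\epsilon^2}{4\sigma_0^2}\Big\}^{-n/4}.
\label{eq:ball}
\end{align}
\end{theorem}

\begin{proof}
(i) The minimum exists because $c$ is continuous and $c\ge h_{1/2}$. For $\theta\ne\theta_0$, the function $\alpha\mapsto h_\alpha(\theta)$ vanishes at $0$ and $1$ and has a negative second derivative. Its maximizer $\alpha(\theta)\in(0,1)$ is therefore smooth in $\theta$. With $\alpha=\alpha(\theta_*)$, the gradients of $c$ and $h_\alpha$ agree at $\theta_*$. Thus \eqref{eq:foc} holds, and so does \eqref{eq:detector}. The upper bounds follow from $\varphi\le L_{\theta_*}^\alpha$ and $1-\varphi\le L_{\theta_*}^{\alpha-1}$.

For the lower bound, we use the standard exponential tilting argument. Put $\ell=\log L_{\theta_*}$. The density $e^{nc_B+\alpha\ell}p_{\theta_0}$ equals $p_{\bar\theta}$ for some $\bar\theta=(\bar\mu,\bar\sigma)$, and $\E_{\bar\theta}\ell=0$ by the choice of $\alpha$. By Jensen's inequality, the sum of the errors is at least
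\[
\int\min\{p_{\theta_0},p_{\theta_*}\}=e^{-nc_B}\,\E_{\bar\theta}e^{-\alpha\ell_+-(1-\alpha)\ell_-}\ge\exp\{-nc_B-\E_{\bar\theta}|\ell|/2\}.
\]
For $\theta=\theta_0$ and $\theta=\theta_*$, the variable $\log(p_{\bar\theta}/p_\theta)$ equals $nc_B+\alpha\ell$ and $nc_B-(1-\alpha)\ell$, respectively. In either case put $x=\bar\sigma^2/\sigma^2$ and $w=\|\bar\mu-\mu\|_n^2/\sigma^2$. Computing its mean under $\bar\theta$ gives
\[
2c_B=x-1-\log x+w\ge(\sqrt x-1)^2+w,
\]
and in particular $x\le2+4c_B$. Its variance is
\[
n\{(x-1)^2/2+xw\}\le n(1+x)\{(\sqrt x-1)^2+w\}\le8nc_B(1+c_B).
\]
Since $\max\{\alpha,1-\alpha\}\ge1/2$, we obtain $\E_{\bar\theta}|\ell|/2\le\sqrt{8nc_B(1+c_B)}$.

(ii) Let $\delta=d_0(\theta)/\sigma_0$, so that $\delta^2=t^2+(s-1)^2$. By \eqref{eq:h} and $e^x\ge1+x$,
\[
e^{4h_{1/2}(\theta)}=e^{t^2/(1+s^2)}\frac{(1+s^2)^2}{4s^2}\ge1+\frac{(s^2-1)^2+t^2(1+s^2)}{4s^2}\ge1+\frac{\delta^2}4\Big(1+\frac1{s^2}\Big).
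\]
The first claim follows from $s\le1+\delta$. The ball is moment-convex and $d_0\ge(1-\xi)\epsilon$ on it, which gives \eqref{eq:ball}.
\end{proof}

Part (i) shows that the minimax error is $\exp\{-(1+o(1))nc_B\}$ whenever $n\to\infty$ and $nc_B\to\infty$. For $\xi=1/6$ and $\epsilon<\sigma_0$, part (ii) gives Theorem~1 of \citet{jeong} with $K=\kappa(5/6)>1/20$. As $\epsilon/\sigma_0\to0$, the exponent $n\kappa((1-\xi)\epsilon/\sigma_0)$ is asymptotic to $(1-\xi)^2n\epsilon^2/(8\sigma_0^2)$, which is the optimal exponent for \emph{known} variance. For large $\epsilon$, logarithmic growth is unavoidable. Indeed, $\theta_1=(\mu_0,\sigma_0+\epsilon)$ satisfies $L_{\theta_1}\ge(1+\epsilon/\sigma_0)^{-n}$, so the two errors of any test sum to at least this quantity.

Let $N(\epsilon,\mathcal E,\rho)$ be the least number of $\rho$-balls of radius $\epsilon$ that cover $\mathcal E$. The local entropy of a set of means $\mathcal M\subset\R^n$ is
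\[
\mathcal D(\mathcal M,\epsilon)=\sup_{\epsilon\le r<2\sigma_0}\log_+N\big(r/4,\{\mu\in\mathcal M:\|\mu-\mu_0\|_n\le2r\},\|\cdot\|_n\big),
\]
which is taken to be zero if $\epsilon\ge2\sigma_0$. We also put
\[
\mathcal S(r)=\{\theta:r\le d_0(\theta)<2r\},\qquad H(r)=n\kappa(r/(4\sigma_0)).
\]
Then $H(r)\ge nr^2/(256\sigma_0^2)$ for $r\le4\sigma_0$, and
\begin{align}
H(2r)\ge2H(r)\quad(r\le2\sigma_0),\qquad H(2r)\ge H(r)+n/40\quad(r\ge2\sigma_0).
\label{eq:growth}
\end{align}
The first inequality follows from the quadratic bounds on $\kappa$. The second holds because $4\{\kappa(2\delta)-\kappa(\delta)\}\ge\log\{(1+\delta^2)/(1+\delta^2/2)\}\ge\log(10/9)$ for $\delta\ge1/2$.

\begin{theorem}[Global test]
\label{thm:global}
For every $\mathcal M\subset\R^n$ and all $r\ge\epsilon>0$, there is a test $\varphi^*$ such that
\[
\E_0\varphi^*\le16e^{\mathcal D(\mathcal M,\epsilon)-H(r)},\qquad\sup_{\mu\in\mathcal M,\ \sigma>0:\ d_0(\theta)\ge r}\E_\theta(1-\varphi^*)\le e^{-H(r)}.
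\]
\end{theorem}

\begin{proof}
We first prove a covering property.
\begin{quote}
(P) For $r\ge\epsilon$, the set $\mathcal S(r)\cap\{\mu\in\mathcal M\}$ is covered by at most $8e^{\mathcal D(\mathcal M,\epsilon)}$ closed moment-convex sets on which $nh_{1/2}\ge H(r)$. If $r\ge2\sigma_0$, one such set covers all of $\{d_0\ge r\}$.
\end{quote}
By Theorem~\ref{thm:local}(ii), it suffices that $d_0\ge r/4$ on the covering sets. If $r<2\sigma_0$, cover the means by balls of radius $r/4$, and cover $\{\sigma>0:|\sigma-\sigma_0|<2r\}$ by eight intervals of half-length $r/4$ with positive centers. Each product lies in a $d$-ball of diameter at most $r/\sqrt2$. On any such ball that meets $\mathcal S(r)$, we have $d_0\ge r-r/\sqrt2>r/4$. If $r\ge2\sigma_0$, then
\[
\{d_0\ge r\}\subset\{\|\mu-\mu_0\|_n^2+\sigma^2\ge r^2-\sigma_0^2\}.
\]
The latter set is closed and moment-convex, and on it $d_0\ge(r^2-\sigma_0^2)^{1/2}-\sigma_0>r/4$. This proves (P).

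Apply (P) at $r_i=2^ir$, $i=0,1,\dots$, stopping at the first $r_i\ge2\sigma_0$. Let $\varphi^*$ be the maximum of the tests of Theorem~\ref{thm:local} for all the resulting sets. The type-II bound is immediate. By \eqref{eq:growth}, the type-I error is at most $8e^{\mathcal D(\mathcal M,\epsilon)}\sum_{i\ge0}e^{-2^iH(r)}$. This gives the claim if $H(r)\ge\log2$. Otherwise the claimed bound exceeds one.
\end{proof}

The next theorem is the shell version of the contraction theorem. Summing square roots of prior masses is an idea of \citet{walker}. \citet{naulet} use it in Gaussian regression with covering numbers at a single scale.

\begin{theorem}[Posterior contraction]
\label{thm:shell}
Let $\sigma_0/\sqrt n\le\epsilon\le\sigma_0/10$, $\nu=n\epsilon^2/\sigma_0^2$ and $U=\{d_0\le\epsilon\}$. Let $\Pi=\Pi_0+\sum_{j\ge1}\Pi_j$ be a possibly improper prior with $0<\Pi(U)<\infty$, where $\Pi_j$ is concentrated on $\mathcal M_j\times(0,\infty)$ for $j\ge1$. Suppose that, for some $C\ge0$ and all $r\ge\epsilon$,
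\begin{align}
\sum_{j\ge1}\Big\{e^{\mathcal D(\mathcal M_j,\epsilon)}\,\frac{\Pi_j(\mathcal S(r))}{\Pi(U)}\Big\}^{1/2}\le e^{\{C\nu+H(r)\}/2},
\label{eq:shell}
\end{align}
and that $\eta=\E_0\{\int L_\theta\,d\Pi_0/\Pi(U)\}^{1/2}$ is finite. Then the posterior is almost surely proper and, for all $r\ge\epsilon$,
\[
\E_0\Pi\{d_0\ge r\mid y\}\le4e^{\{(C+3)\nu-H(r)\}/3}+e^\nu\eta^{2/3}.
\]
Moreover, $\eta^2\le\Pi_0(\Theta)/\Pi(U)$, and $H(M\epsilon)\ge25\nu\log(1+M^2/6400)$ for all $M>0$.
\end{theorem}

\begin{proof}
Let $W=\int L_\theta\,d\Pi/\Pi(U)$ and $Z(r)=\sum_{j\ge1}\int_{\mathcal S(r)}L_\theta\,d\Pi_j/\Pi(U)$. For each $j$, split the shell into disjoint pieces, each inside one of the sets in (P), and apply \eqref{eq:mix} with $\alpha=1/2$ to each piece. Subadditivity of the square root, the Cauchy--Schwarz inequality and \eqref{eq:shell} give
\begin{align}
\E_0Z(r)^{1/2}\le e^{-H(r)}\sum_{j\ge1}\Big\{8e^{\mathcal D(\mathcal M_j,\epsilon)}\frac{\Pi_j(\mathcal S(r))}{\Pi(U)}\Big\}^{1/2}\le\sqrt8\,e^{\{C\nu-H(r)\}/2}.
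\label{eq:Z}
\end{align}
By \eqref{eq:growth}, $\E_0W^{1/2}\le1+\eta+\sum_{i\ge0}\E_0Z(2^i\epsilon)^{1/2}<\infty$. The posterior is thus almost surely proper.

On $U$ we have $s\ge0.9$, so \eqref{eq:h} gives
\[
-h_{-1}(\theta)=\frac{t^2}{2s^2-1}+\frac12\log\Big\{1+\frac{(s^2-1)^2}{2s^2-1}\Big\}\le3\{t^2+(s-1)^2\}.
\]
Jensen's inequality yields $\E_0W^{-1}\le\sup_{\theta\in U}\E_0L_\theta^{-1}\le e^{3\nu}$. Hence, for any random variable $0\le Z\le W$, H\"older's inequality gives
\[
\E_0(Z/W)\le\E_0(Z/W)^{1/3}\le e^\nu(\E_0Z^{1/2})^{2/3}.
\]
We apply this to each $Z(2^ir)$ and to the contribution of $\Pi_0$. With \eqref{eq:Z}, we obtain
\[
\E_0\Pi\{d_0\ge r\mid y\}\le2\sum_{i\ge0}e^{\{(C+3)\nu-H(2^ir)\}/3}+e^\nu\eta^{2/3}.
\]
Since $\nu\ge1$, the claimed bound is trivial if $H(r)\le3$. Otherwise, as $n\ge100\nu\ge100$, \eqref{eq:growth} shows that $H(2^ir)$ increases by at least $5/2$ at each step. The series is then at most twice its first term.

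The bound on $\eta$ is Jensen's inequality. The bound on $H$ follows from $H(M\epsilon)\ge(n/4)\log\{1+M^2\nu/(64n)\}$, the concavity of the logarithm and $100\nu/n\le1$.
\end{proof}

We now return to the global conditions. Let $\Pi=\Pi_n$ be probability measures, and put $\nu=n\epsilon_n^2/\sigma_0^2$. Theorem~3 of \citet{jeong} assumes that $\epsilon_n/\sigma_0\to0$, $\nu\to\infty$ and, for some $\Theta_n\subset\Theta$,
\begin{gather}
\Pi\{\|\mu-\mu_0\|_n\le\epsilon_n,\ |\sigma^2-\sigma_0^2|\le\sigma_0\epsilon_n\}\ge e^{-C\nu},\label{eq:mass}\\
N(\epsilon_n,\Theta_n,d)\le e^{D\nu},\qquad\Pi(\Theta_n^c)\le e^{-E\nu}.\label{eq:old}
\end{gather}
It states that, if $E$ is large enough, then $\E_0\Pi\{d_0\ge M\epsilon_n\mid y\}\to0$ for some $M$. We replace \eqref{eq:old} by the requirement that, for some $\mathcal M_n\subset\R^n$,
\begin{align}
N(\epsilon_n,\mathcal M_n,\|\cdot\|_n)\le e^{D\nu},\qquad\Pi\{\mu\notin\mathcal M_n,\ d_0<2\sigma_0\}\le e^{-E\nu}.
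\label{eq:new}
\end{align}
Projecting $\Theta_n$ onto the mean shows that \eqref{eq:old} implies \eqref{eq:new}. All these conditions are required only for large $n$.

\begin{theorem}[Posterior contraction; sharp constants]
\label{thm:sharp}
Fix $C,D>0$ and any sequences $\theta_0$ and $\epsilon_n$ with $\epsilon_n/\sigma_0\to0$ and $\nu\to\infty$. Define
\[
E_*=C+\frac34,\qquad M_*=\Big\{1+2\big(\sqrt D+\sqrt{E_*}\big)^2\Big\}^{1/2}.
\]
\begin{itemize}
\item[\rm(i)] If \eqref{eq:mass} and \eqref{eq:new} hold with $E>E_*$, then $\E_0\Pi\{d_0\ge M\epsilon_n\mid y\}\to0$ for every $M>M_*$.
\item[\rm(ii)] For every $0<M<M_*$, there are priors that satisfy \eqref{eq:mass} and \eqref{eq:old} for every $E>0$, and for which $\E_0\Pi\{d_0\ge M\epsilon_n\mid y\}\to1$.
\item[\rm(iii)] For every $0<E<E_*$, there are priors that satisfy \eqref{eq:mass} and \eqref{eq:old}, and for which $\E_0\Pi\{d_0\ge\sigma_0/2\mid y\}\to1$.
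\end{itemize}
\end{theorem}

\begin{proof}
By translating and rescaling, assume that $\theta_0=(0,1)$, and write $\epsilon=\epsilon_n$. Note that $\nu=o(n)$. Below, ``with high probability'' means with probability tending to one under $\theta_0$. For fixed $\alpha\notin\{0,1\}$, a Taylor expansion of \eqref{eq:h} gives, as $d_0(\theta)\to0$,
\begin{align}
h_\alpha(\theta)=\alpha(1-\alpha)\{\|\mu\|_n^2/2+(\sigma-1)^2\}\{1+O(d_0(\theta))\}.
\label{eq:taylor}
\end{align}

{\it Proof of (i).} On the set in \eqref{eq:mass}, we have $\|\mu\|_n^2/2+(\sigma-1)^2\le(3/4+o(1))\epsilon^2$. Let $\bar\Pi$ be the prior conditioned on this set, and fix $\gamma\in(0,1)$. Jensen's inequality and \eqref{eq:taylor} give
\[
\E_0\Big(\int L_\theta\,d\bar\Pi\Big)^{-\gamma}\le e^{\gamma(1+\gamma)(3/4+o(1))\nu}.
\]
By Markov's inequality, $\int L_\theta\,d\Pi\ge e^{-(E_*+\gamma)\nu}$ outside an event of probability at most $e^{-(\gamma^2/4+o(1))\nu}$.

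Call a set $A$ \emph{negligible} if, for some $E'>E_*$, we have $\int_AL_\theta\,d\Pi\le e^{-E'\nu}$ with high probability. Since $\gamma$ is arbitrary, the posterior mass of a negligible set tends to zero in probability, and hence in mean. It suffices to cover $\{d_0\ge M\epsilon\}$ by four negligible sets.

The set $\{\mu\notin\mathcal M_n,\ d_0<2\}$ is negligible by \eqref{eq:new} and Markov's inequality. Fix $T>\max\{4,M\}$ with $T^2/256>\max\{D,E\}$. Apply Theorem~\ref{thm:global} to $\mathcal M_n$ at radius $T\epsilon$, where the local entropy is at most $D\nu$, and to $\R^n$ at radius $2$, where it is zero. Both tests have vanishing type-I error and, for large $n$, type-II error at most $e^{-E\nu}$. By Fubini's theorem and Markov's inequality, $\{\mu\in\mathcal M_n,\ d_0\ge T\epsilon\}$ and $\{d_0\ge2\}$ are negligible.

It remains to treat $A=\{\mu\in\mathcal M_n,\ M\epsilon\le d_0\le T\epsilon\}$. As $M>M_*$, we can choose $b>1$, $E'>E_*$ and $0<a<a_0$ such that
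\[
2(\sqrt D+\sqrt{E'})^2<a^2<a_0^2=M^2-b^2 .
\]
Cover $[1-T\epsilon,1+T\epsilon]$ by a fixed number $K$ of intervals of half-length $\epsilon\sqrt{b^2-1}$. Together with \eqref{eq:new}, this splits $A$ into at most $Ke^{D\nu}$ nonempty disjoint pieces $A_i$, each inside a $d$-ball of radius $b\epsilon$.

Use the Euclidean coordinates $x=(n^{-1/2}\mu,\sigma-1)/\epsilon$, and let $x_i$ be the center of the ball containing $A_i$. Since $M>b$, we have $x_i\ne0$. For $x\in A_i$,
\[
2x^\top x_i\ge M^2-b^2+\|x_i\|_2^2\ge2a_0\|x_i\|_2 .
\]
Put $w_i=x_i/\|x_i\|_2$, and fix $R>a$ with $2R(a_0-a)\ge T^2$. Then $\|x-Rw_i\|_2^2\le T^2-2Ra_0+R^2\le(R-a)^2$, so that
\[
A_i\subset B_i=\{\|x-Rw_i\|_2\le R-a\}\cap\{\|x\|_2\le T\}.
\]
Once $R\epsilon<1$, the set $B_i$ is an intersection of two $d$-balls, and hence is closed and moment-convex. On $B_i$ we have $a\epsilon\le d_0\le T\epsilon$, so \eqref{eq:taylor} gives $nh_\alpha\ge\alpha(1-\alpha)(a^2/2+o(1))\nu$, uniformly in $i$, for each fixed $\alpha\in(0,1)$. By \eqref{eq:mix} and $\sum_i\Pi(A_i)^\alpha\le(Ke^{D\nu})^{1-\alpha}$,
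\[
\E_0\Big(e^{E'\nu}\int_AL_\theta\,d\Pi\Big)^\alpha\le\exp\Big[\alpha(1-\alpha)\nu\Big\{\frac D\alpha+\frac{E'}{1-\alpha}-\frac{a^2}2+o(1)\Big\}\Big].
\]
For $\alpha=\sqrt D/(\sqrt D+\sqrt{E'})$, the term in braces tends to $(\sqrt D+\sqrt{E'})^2-a^2/2<0$. Thus $A$ is negligible.

{\it Proof of (ii).} Choose $\bar\theta$ with $\|\bar\mu\|_n=\epsilon$ and $\bar\sigma^2=1+\epsilon$. An atom of mass $e^{-C\nu}$ at $\bar\theta$ ensures \eqref{eq:mass}. For each $\gamma\in(0,1)$, Markov's inequality for $L_{\bar\theta}^\gamma$ and \eqref{eq:taylor} show that, with high probability,
\begin{align}
e^{-C\nu}L_{\bar\theta}\le e^{-(E_*-\gamma)\nu}.
\label{eq:atom}
\end{align}
Choose $b\in(0,1)$ and $a\in(\sqrt{2D},\sqrt{2D}+\sqrt{2E_*})$ with $a^2+b^2>M^2$. Since $(a-\sqrt{2D})^2/2<E_*$, there is $\rho\in(0,1)$ such that
\[
E_1=D+a^2/2-a\sqrt{2D(1-\rho)}<E_* .
\]
Let $J=\lfloor e^{D\nu}\rfloor-1$. For large $n$, there are unit vectors $u_1,\dots,u_J\in\R^n$ with $u_i^\top u_j\le\rho$ for $i\ne j$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail to have this property with probability at most $J^2e^{-n\rho^2/2}\to0$.

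Let $G$ be the law of $\theta$ when $j$ is uniform on $\{1,\dots,J\}$, $z\sim\mathrm N_n(0,I_n)$ is independent of $j$, and
\[
\mu=a\sqrt\nu\,u_j+b\epsilon z,\qquad\sigma^2=1-b^2\epsilon^2 .
\]
Set $\Pi=e^{-C\nu}\delta_{\bar\theta}+(1-e^{-C\nu})G$. Let $\Theta_n$ consist of $\bar\theta$ and the $d$-balls of radius $\epsilon$ around the $J$ points $(a\sqrt\nu\,u_j,(1-b^2\epsilon^2)^{1/2})$. Under $G$,
\[
\|\mu\|_n^2/\epsilon^2=a^2+2ab\,u_j^\top z/\sqrt n+b^2\|z\|_n^2 .
\]
Since $b<1$ and $a^2+b^2>M^2$, Gaussian and chi-squared tail bounds give $G(\Theta_n^c)+G\{d_0<M\epsilon\}\le e^{-K'n}$ for some $K'>0$ and large $n$. Therefore \eqref{eq:old} holds for every $E$. Also, by Markov's inequality, $\int_{d_0<M\epsilon}L_\theta\,dG\le e^{-K'n/2}$ with high probability.

Given $j$, the marginal law of $y$ under $G$ is $\mathrm N_n(a\sqrt\nu\,u_j,I_n)$. Hence
\[
\int L_\theta\,dG\ge J^{-1}\exp\Big(a\sqrt\nu\max_ju_j^\top y-a^2\nu/2\Big).
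\]
By Slepian's inequality, $\max_ju_j^\top y$ under $\theta_0$ is stochastically at least $\sqrt\rho\,Z_0+\sqrt{1-\rho}\max_{1\le j\le J}Z_j$, where the $Z_j$ are independent standard normal variables. The latter quantity, divided by $\sqrt\nu$, tends to $\sqrt{2D(1-\rho)}$ in probability. Thus $\int L_\theta\,dG\ge e^{-(E_1+\gamma)\nu}$ with high probability. Taking $2\gamma<E_*-E_1$ and using \eqref{eq:atom}, we conclude that $\Pi\{d_0<M\epsilon\mid y\}\to0$ in probability.

{\it Proof of (iii).} Let $G'$ be the law under which $\mu\sim\mathrm N_n(0,\frac34I_n)$ and $\sigma=1/2$, so that $\int L_\theta\,dG'=1$. Set
\[
\Pi=e^{-C\nu}\delta_{\bar\theta}+e^{-E\nu}G'+(1-e^{-C\nu}-e^{-E\nu})\delta_{(0,2)},\qquad\Theta_n=\{\bar\theta,(0,2)\}.
\]
Then \eqref{eq:mass} and \eqref{eq:old} hold. Only the atom $\bar\theta$ contributes to $\{d_0<1/2\}$. By \eqref{eq:atom}, its posterior mass is at most $e^{-(E_*-E-\gamma)\nu}$ with high probability, and we take $\gamma<E_*-E$.
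\end{proof}

The calculation in (ii) is that of the random energy model \citep{derrida}. The construction in (iii), in which distant parameters together imitate the truth, is in the spirit of \citet{bsw}.

When $\mu$ and $\sigma$ are a priori independent, Theorem~\ref{thm:sharp}(i) asks only one thing of the variance prior: $\Pi\{|\sigma^2-\sigma_0^2|\le\sigma_0\epsilon_n\}\ge e^{-C'\nu}$ for some $C'$. The tail and Lipschitz assumptions in Theorem~4 of \citet{jeong} are not needed.

\begin{example}[Log-Cauchy]
Let $\log\sigma^2$ have the standard Cauchy distribution, so that $\sigma^2$ has no polynomial tail bound. The mass above is at least a constant times $n^{-1/2}/(1+\log^2\sigma_0)$. If $\nu\ge\log n$, the requirement therefore holds throughout the range $|\log\sigma_0|\le n^B$, for any fixed $B>0$.
\end{example}

\section{Application}
\label{sec:app}

Both applications follow from one consequence of Theorem~\ref{thm:shell}. Let $V_1,V_2,\dots$ be finitely or countably many linear subspaces of $\R^n$ with dimensions $1\le k_j\le n/4$. Let $\lambda_j$ be the Lebesgue measure on $V_j$ induced by $\|\cdot\|_2$, and let $\sum_je^{-\Delta_j}\le1$. For measurable functions $0\le g_j\le1$, consider the prior
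\begin{align}
d\Pi=\sum_jw_j\,g_j(\theta)\,\sigma^{-k_j-1}\,d\lambda_j(\mu)\,d\sigma,\qquad w_j=e^{-2\Delta_j-12k_j}.
\label{eq:prior}
\end{align}
The choice $g_j\equiv1$ gives a scale-invariant improper prior. Other choices give proper or nonconjugate priors.

\begin{theorem}[Oracle inequality]
\label{thm:oracle}
Let $\epsilon\le\sigma_0/10$ and $\nu=n\epsilon^2/\sigma_0^2$. Suppose that, for some index $l$, we have $g_l\ge e^{-\nu}$ on $U=\{d_0\le\epsilon\}$ and
\[
\epsilon^2\ge4\min_{\mu\in V_l}\|\mu-\mu_0\|_n^2+\sigma_0^2(k_l+\Delta_l)/n .
\]
Then the posterior under \eqref{eq:prior} is almost surely proper, and $\E_0\Pi\{d_0\ge120\epsilon\mid y\}\le5e^{-\nu}$.
\end{theorem}

\begin{proof}
The form of \eqref{eq:prior} is preserved by rescaling, so take $\sigma_0=1$. Note that $1\le\nu\le n/100$. The volume $\omega_k$ of the unit ball in $\R^k$ satisfies $(4/k)^{k/2}\le\omega_k\le(2\pi e/k)^{k/2}$.

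The set $U$ contains every $\theta$ for which $1-\epsilon/2\le\sigma\le1$ and $\mu\in V_l$ is within $\|\cdot\|_n$-distance $\epsilon/2$ of the projection of $\mu_0$. Since $\nu\ge k_l+\Delta_l$,
\[
\Pi(U)\ge w_le^{-\nu}(\nu/k_l)^{k_l/2}\epsilon/2\ge e^{-13\nu}/(2\sqrt n).
\]

Let $\Pi_j$ be the $j$th summand of \eqref{eq:prior} restricted to $\sigma>1/32$, and let $\Pi_0$ be the remainder. The usual volume bound gives $\mathcal D(V_j,\epsilon)\le k_j\log17$. For $1\le k\le n/4$, Bernoulli's inequality yields
\[
(nr^2/k)^{k/2}\le16^k(1+r^2/64)^{n/8}\le16^ke^{H(r)/2}.
\]
Using this with $k=k_j$ and $k=1$, together with $17\cdot1024\sqrt{2\pi e}<e^{12}$, we obtain
\[
17^{k_j}\Pi_j\{d_0<2r\}\le17^{k_j}w_j\,32^{k_j+1}\omega_{k_j}(2\sqrt n\,r)^{k_j}\,4r\le2^{11}n^{-1/2}e^{-2\Delta_j+H(r)}.
\]
Hence $\Pi(U)<\infty$, and \eqref{eq:shell} holds with $C=22$, because $2^{12}\le e^{9\nu}$.

To bound $\eta$, let $z=y-\mu_0$, and let $P_j$ be the projection onto $V_j^\perp$. For $u=2^{-i}$ with $i\ge5$, integration over $\mu$ gives
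\[
Z_{j,u}=\int_{u/2}^u\int_{V_j}L_\theta\,\sigma^{-k_j-1}d\lambda_j\,d\sigma\le(2\pi)^{k_j/2}(2/u)^n\exp\Big(\frac{\|z\|_2^2}2-\frac{\|P_jy\|_2^2}{2u^2}\Big).
\]
Also,
\[
\E_0e^{\|z\|_2^2/4-\|P_jy\|_2^2/(4u^2)}=2^{n/2}\,\E_0e^{-\|P_j(\mu_0+\sqrt2z)\|_2^2/(4u^2)}\le2^{n/2}u^{n-k_j}.
\]
Therefore $\E_0Z_{j,u}^{1/2}\le(2\pi)^{k_j/4}(16u)^{n/4}$. Multiplying by $w_j^{1/2}$ and summing over $j$ and $u$ gives $\eta\le2^{1-n/4}\Pi(U)^{-1/2}$. Since $n\ge100$ and $\nu\le n/100$,
\[
e^{3\nu}\eta^2\le8\sqrt n\,e^{16\nu}2^{-n/2}\le e^{-n/8}\le e^{-3\nu}.
\]
Finally, $H(120\epsilon)\ge25\nu\log3.25\ge28\nu$, and Theorem~\ref{thm:shell} gives the claim.
\end{proof}

Below we take $g_j\equiv1$. These priors differ from those of \citet{jeong}, whose theorems require a proper prior.

\subsection{High-dimensional regression}

Let $\mu_0=X\beta_0$, where $X\in\R^{n\times p}$ has nonzero columns and $\beta_0$ has at most $s_0$ nonzero entries, with $1\le s_0\le p$. For each $S\subset\{1,\dots,p\}$ with $1\le|S|\le n/4$, let $V_S$ be the span of the columns in $S$, and put $\Delta_S=|S|+\log\binom p{|S|}$. If $s_0\log(ep/s_0)\le n/300$, Theorem~\ref{thm:oracle} applies with $\nu=3s_0\log(ep/s_0)$ and gives
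\[
\E_0\Pi\Big\{d_0\ge120\,\sigma_0\sqrt{3s_0\log(ep/s_0)/n}\ \Big|\ y\Big\}\le5\Big(\frac{s_0}{ep}\Big)^{3s_0}.
\]
This holds for every such $X$ and $\beta_0$ and every $\sigma_0\in(0,\infty)$. In comparison, \citet{jeong} obtains the rate $\sigma_0\sqrt{s_0(\log p)/n}$ under bounds on $\|X\|_\infty$, $\|\beta_0\|_\infty$ and $|\log\sigma_0|$. The order $s_0\log(ep/s_0)$ itself is known from penalized estimation with unknown variance \citep{bgh} and from posteriors with a fixed noise scale \citep{gvz}.

\subsection{Adaptive nonparametric regression}

Let $\mu_{0i}=f_0(x_i)$ with $x_i\in[0,1]$, where $f_0$ has H\"older smoothness $\gamma>0$ and H\"older norm at most $R$. Fix an integer $J_0\ge\gamma$. For $J_0\le J\le n/4$, let $V_J$ consist of the values at the design points of the $J$-dimensional space of splines of order $J_0$ with uniform knots, and put $\Delta_J=J$. The distance from $\mu_0$ to $V_J$ is at most $C_1RJ^{-\gamma}$, where $C_1$ depends only on $\gamma$ and $J_0$ \citep{deboor}.

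Choose $J=\max\{J_0,\lceil(nR^2/\sigma_0^2)^{1/(2\gamma+1)}\rceil\}$, so that $R^2J^{-2\gamma}\le\sigma_0^2J/n$. Theorem~\ref{thm:oracle} applies with $\nu=(4C_1^2+2)J$ whenever $\nu\le n/100$. For fixed $R$, if $\sigma_0^2/n\to0$ and $n^{2\gamma}\sigma_0^2\to\infty$, the contraction rate is therefore $(\sigma_0^2/n)^{\gamma/(2\gamma+1)}$. The prior does not depend on $\gamma$, $R$ or $\sigma_0$, and the logarithmic factor in the rate of \citet{jeong} is absent. For a known noise level, adaptation without logarithmic factors was obtained by \citet{hrs} and \citet{gz}.

\section{Discussion}
\label{sec:disc}

Moment-convexity plays the role for unknown variance that convexity of the set of means plays for known variance. It gives the optimal testing exponent, the shell approach, and the exact constants in the basic contraction theorem. The optimality in Theorem~\ref{thm:sharp} is over all priors satisfying its conditions, so a particular prior may contract faster. We have not treated the boundary cases $M=M_*$ and $E=E_*$, and the numerical constants in Theorems~\ref{thm:global}, \ref{thm:shell} and~\ref{thm:oracle} are not optimized.

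Lemma~\ref{lem:qc} depends on the variance being scalar. For $y\sim\mathrm N_2(0,\Sigma)$, the expectation $\E e^{-\|y\|_2^2/2}=\det(I_2+\Sigma)^{-1/2}$ equals $8^{-1/2}$ at both $\mathrm{diag}(1,3)$ and $\mathrm{diag}(3,1)$, but only $9^{-1/2}$ at their midpoint. Exact results for an unknown covariance matrix would thus need a different argument.

\end{document}
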